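# Keeping a Secret in a Non-Private Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinur and Nissim showed that a database answering subset-sum queries within perturbation $o(\sqrt n)$ gives away almost all of its $n$ entries. We ask which other facts about the data it must give away. Let $\pi$ be any Boolean predicate of a uniformly random database, and fix $\varepsilon,\delta>0$. Our main result is an access algorithm within perturbation $\varepsilon\sqrt n$ under which $T$ adaptive queries reveal no more about $\pi$, up to $\delta$, than $\mathrm{polylog}(T)$ fixed queries with noisy answers would. The number of fixed queries does not depend on $n$ or $\pi$, and a power of $\log T$ is necessary.

For mean-square perturbation the answer is exact. A predicate can be hidden with perturbation $o(\sqrt n)$, from any number of queries, if and only if no bounded number of noisy subset sums predicts it.

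## 1 Introduction

Imagine a clinic that has tested $n/2$ couples for some condition. Researchers want counts over groups of their own choosing, and they want errors well below $\sqrt n$. The clinic knows that this allows them to reconstruct nearly every record. It would still like to withhold one finding: whether partners agree in most of the couples.

This looks hopeless. Flipping a small fraction of the records at random leaves the finding predictable. Altering about $\sqrt n$ well-chosen records would reverse it, but a researcher who has reconstructed the altered data can aim a query at the couples most likely to have been altered.

Nevertheless the clinic can succeed, with errors of only about $n^{1/4}$. Had it wanted to withhold whether most patients tested positive, one query would have defeated it. This paper determines what separates the two cases.

**What Reconstruction Does Not Reveal.** Some secrets can be predicted from a few approximate subset sums, and no accurate database can protect them. We show that this is the only obstacle. For any single secret there is a way of answering under which the reconstruction attack, and every other attack with polynomially many queries, does essentially no better than polylogarithmically many queries fixed in advance.

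### 1.1 A Brief Background

**Reconstruction.** Dinur and Nissim [7] proved that perturbation $o(\sqrt n)$ lets a polynomial adversary recover all but $o(n)$ entries. Dwork and Yekhanin [9] recover all but $O(\mathcal E^2)$ entries from $O(n)$ queries answered within $\mathcal E$. Later attacks handle other queries [14] and weaker accuracy guarantees [11]. These results rule out differential privacy in our range of parameters. They do not say what is learned about a given function of the entries.

**Protecting a function of the data.** The Pufferfish framework [15] and attribute privacy [20] treat general secrets under a prior distribution. The closest general construction is the Wasserstein mechanism of Song, Wang and Chaudhuri [19]. It answers one query, with noise proportional to a transport distance between the laws of the answer under the two values of the secret. Its guarantee does not compose in general.

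**Independent releases.** Releases that are independent of a secret are studied in information theory [4] and in concept erasure [17]. Randomized response, which is the "CD" of [7, Section 3.4], hides the noise-sensitive predicates of [1]. We know of no earlier characterization of the secrets that can be kept when the answers are accurate and numerous enough for reconstruction.

### 1.2 Private Functions

In [7, Section 1.2], privacy is described as a contest between private functions, to be hidden, and information functions, to be revealed. That paper then takes the private functions to be the single entries. We keep its information functions, its notion of perturbation, and its model of an adversary without prior knowledge. We replace the entries by one arbitrary predicate $\pi$, known to both sides.

The measure of success is statistical, so the adversary is limited only in its number of queries. Our general theorem assumes the uniform prior. Its constants are large, and we make no claim about the running time of the access algorithm.

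### 1.3 This Work

Let $\Lambda_r$ be the best advantage in predicting $\pi$ that $r$ fixed queries can guarantee when their answers carry arbitrary errors of up to $\sqrt n/r$. We prove the following.

- Perturbation $\varepsilon\sqrt n$ holds every $T$-query adversary to advantage $\Lambda_r+\delta$, where $r=\mathrm{polylog}(T)$ (Theorem 3).
- The number $r$ cannot be lowered to $(\log T)^{1/11}$ (Theorem 6).
- For mean-square perturbation $o(\sqrt n)$, the least possible advantage is asymptotically the limit of $\Lambda_r$ (Theorem 7).

The database publishes a vector whose distribution is fixed in advance. We view the true data as the endpoint of a martingale that starts at this vector. The secret affects only the *correlations* between the coordinates of the martingale. No subset sum is biased, even if the subset is chosen after seeing the published vector.

We choose the correlations by a minimax argument. If no choice works, there is a test for $\pi$ whose Hessian is small in a dual norm. Such a test can be evaluated from a few subset sums.

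Several ingredients come from elsewhere. Choosing diffusion coefficients to fit prescribed densities follows Dupire [8]. A duality between Hessian constraints and martingale transport, for a different norm, appears in Bołbotowski and Bouchitté [2]. The appendix adapts the tensor decomposition of De and Servedio [6]. It is also in the spirit of Chatterjee's use of the operator norm of a Hessian [5].

### 1.4 Organization of this paper

Section 2 gives the model and the tools. Section 3 treats the couples, derives the main theorem from a coupling lemma, and examines its tightness. Section 4 proves the coupling lemma. One technical lemma is deferred to Appendix A.

## 2 Preliminaries

**Notation.** We identify $d\in\{0,1\}^n$ with $x=2d-\mathbf 1\in\{\pm1\}^n$. The uniform distribution is $\mu$, and $\mathbf{dist}$ is Hamming distance.

For a function $f$ on the cube, put $\mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2$. The noise operator $N_\rho$ multiplies $\hat f(S)$ by $\rho^{|S|}$. The operator $\mathbf E_J$ averages over the coordinates in $J$. These operators commute, are self-adjoint, and preserve constant upper and lower bounds. Parseval's identity gives

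$$\|f-N_{1-\theta}f\|_2^2\le\theta\sum_i\mathrm{Inf}_i(f),\qquad \|f-\mathbf E_Jf\|_2^2\le\sum_{i\in J}\mathrm{Inf}_i(f).\tag{1}$$

For matrices, $\|\cdot\|_F$, $\|\cdot\|_4$ and $\|\cdot\|_{op}$ are the Frobenius, Schatten-4 and operator norms. For a matrix field $G$ we write $\nabla^2\!:\!G=\sum_{i,j}\partial_i\partial_jG_{ij}$. Throughout, $\xi$ is a standard Gaussian vector and $\log$ is to base 2.

### 2.1 The Model – Secrets and Probes

A query $q\subseteq[n]$ has exact answer $a_q=\sum_{i\in q}d_i$. An access algorithm may be randomized and may keep state. It is *within $\mathcal E$ perturbation* if every answer it gives is within $\mathcal E$ of the exact one.

**Definition 1 (Leakage).** A *secret* is a function $\pi:\{\pm1\}^n\to\{\pm1\}$. Write $\pi^\circ=\pi-\mathbf E\pi$. An adversary with output $\gamma\in[-1,1]$ has *advantage* $\mathbf E[\pi^\circ(x)\gamma]$, where $x\sim\mu$. Let $\mathrm{Leak}(\pi;T,\mathcal E)$ be the infimum, over algorithms within $\mathcal E$ perturbation, of the best advantage attainable with $T$ adaptive queries.

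For balanced $\pi$, a guess with advantage $\delta$ is correct with probability $(1+\delta)/2$. In general, the best advantage is zero exactly when the adversary's view is independent of $\pi$.

**Definition 2 (Probes).** An *$r$-probe* consists of fixed queries $q_1,\dots,q_r$ and a measurable function $g:\mathbb R^r\to[-1,1]$. A vector $\tilde a$ is *admissible* for $x$ if $|\tilde a_j-a_{q_j}|\le\sqrt n/r$ for all $j$. For a real function $f$ on the cube, let

$$\Lambda_r(f)=\sup_{r\text{-probes}}\ \mathbf E_x\Big[\inf_{\tilde a\text{ admissible}}f(x)g(\tilde a)\Big].$$

A function $h$ is *$(r,\alpha)$-computable* if some $r$-probe satisfies $\mathbf E_x\sup_{\tilde a\text{ admissible}}|g(\tilde a)-h(x)|^2\le\alpha^2$.

The quantity $\Lambda_r$ is nonnegative and nondecreasing in $r$, and $\Lambda_r(cf)=|c|\Lambda_r(f)$. If $h$ is $(r,\alpha)$-computable, then by Cauchy–Schwarz

$$\Lambda_r(f)\ge\mathbf E[fh]-\alpha\|f\|_2.\tag{2}$$

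An adversary can always run a probe, so

$$\mathrm{Leak}(\pi;T,\varepsilon\sqrt n)\ge\Lambda_r(\pi^\circ)\qquad\text{for }r\le\min(T,1/\varepsilon).\tag{3}$$

**The CD Model.** A *CD* is a published vector $D\in[0,1]^n$, generated at random from $d$. Its error on $q$ is $|\sum_{i\in q}(D_i-d_i)|$. It is *$(\mathcal E,\beta)$-accurate* if every query chosen from $D$ and independent coins has error above $\mathcal E$ with probability at most $\beta$. Let $\mathrm{Adv}(D)$ be the best advantage of an adversary holding $D$.

**Lemma 1.** *If $D$ is $(\mathcal E,\beta)$-accurate, then $\mathrm{Leak}(\pi;T,\mathcal E)\le\mathrm{Adv}(D)+4T\beta$.*

*Proof.* We use the device of [7, Section 3.3]. Draw $D$ once. Answer $\sum_{i\in q}D_i$ if this is within $\mathcal E$ of $a_q$, and answer $a_q$ otherwise.

Compare this with a run in which all answers come from $D$. In that run each query is a function of $D$ and the adversary's coins. The two runs therefore differ with probability at most $T\beta$. When they differ, $\pi^\circ\gamma$ changes by at most 4. □

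### 2.2 Probability Tools

We use Hoeffding's inequality for independent sums and for sampling without replacement [12], the Berry–Esseen theorem, and the following facts.

**(T1) Kantorovich–Rubinstein duality** [13]. The least value of $\mathbf E\,\mathbf{dist}(x,x')$ over couplings of two laws on the cube equals the largest value of $\mathbf E\psi(x)-\mathbf E\psi(x')$ over 1-Lipschitz $\psi$.

**(T2) Minimax** [18]. A function on a product of two compact convex sets that is affine and continuous in each variable separately has a saddle point.

**(T3) Martingale tails** [16, Chapter IV]. A continuous martingale $X$ started at 0 satisfies $\Pr[|X_t|\ge s,\ \langle X\rangle_t\le v]\le2e^{-s^2/2v}$.

**(T4) The backward equation** [10, Chapter 5]. Let $\Sigma_t(z)$ be uniformly positive definite. Suppose it and its $z$-derivatives of all orders are bounded and continuous in $(t,z)$. Then the driftless diffusion $Z$ with covariance $\Sigma_t(Z_t)\,dt$ exists. For smooth compactly supported $v$, the function $v_t(z)=\mathbf E[v(Z_1)\mid Z_t=z]$ has bounded first and second $z$-derivatives and solves $\partial_tv_t+\frac12\langle\Sigma_t,\nabla^2v_t\rangle=0$.

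**Signs of a Brownian motion.** Let $B_t$ be standard Brownian motion in $\mathbb R^n$, with density $p_t$. Then $\mathrm{sign}(B_1)\sim\mu$. For real $z$ put $\varphi_t(z)=\mathbf E[\mathrm{sign}(B_1^1)\mid B_t^1=z]$, and apply $\varphi_t$ to vectors coordinatewise.

Two copies of $B_1^1$ that are independent given $B_t^1$ have correlation $t$. By Sheppard's formula their signs differ with probability $\frac1\pi\arccos t$. Hence

$$1-\mathbf E\,\varphi_t(B_t^1)^2=\tfrac2\pi\arccos t\le\sqrt{2(1-t)}.\tag{4}$$

## 3 Feasibility Results

### 3.1 One Secret – Perturbation $n^{1/4}$ for the Couples

The clinic's problem shows the main idea in a simple form. Split $[n]$ into $m=n/2$ couples, and call a couple *concordant* if its two entries agree. Let $\pi=1$ if at least $m/2$ couples are concordant, and $\pi=-1$ otherwise.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c,C>0$ such that, for all large even $n$ and all $T\ge2$,*

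$$\mathrm{Leak}\big(\pi;T,Cn^{1/4}\sqrt{\log T}\big)\le\delta,\qquad\mathrm{Leak}\big(\pi;Cn,cn^{1/4}\big)\ge1-\delta.$$

*Proof.* The attack of [9] determines the number of concordant couples to within $O(c^2\sqrt n)$. That number is $\mathrm{Bin}(m,\frac12)$, so the attack determines $\pi$ except with probability $O(c^2)+o(1)$. This proves the second bound.

For the first, we describe a joint law of $x$ and a decoy $z$. Given $x$, the database samples everything else from the conditional law. Let $s=\lceil\sqrt{n/\delta}\rceil$.

**[Decoy Phase]** Draw $z\sim\mu$, and let $k$ be its number of concordant couples. Independently draw a target $k^*\sim\mathrm{Bin}(m,\frac12)$.

**[Selection Phase]** Pick $s$ concordant and $s$ discordant couples of $z$ uniformly at random.

**[Steering Phase]** Among the picked couples of the type that is in excess, choose $|k-k^*|$ at random, and flip one random partner in each. In every other picked couple, flip both partners with probability $\frac12$. Call the result $x$.

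The procedure fails if $|k-k^*|>s$ or if some type has fewer than $s$ couples. By Chebyshev's inequality this has probability at most $\delta$. On failure, let $x$ be uniform among strings with $k^*$ concordant couples.

In all cases $x$ has $k^*$ concordant couples. Its law is invariant under permuting couples and under negating couples. So $x$ is uniform, and $\pi(x)$ is independent of $z$.

If the couple of $i$ belongs to a type of size $m_i$ in $z$, put $\bar z_i=(1-s/m_i)z_i$. Publish $D=(\mathbf 1+\bar z)/2$, or $D=d$ on failure. Then $\mathrm{Adv}(D)\le4\delta$.

Now fix the adversary's coins and values of $z,k^*$ for which there is no failure. This fixes $q$, and

$$\sum_{i\in q}(x_i-\bar z_i)=\sum_{i\in q\text{ picked}}x_i-\Big(\sum_{i\in q\text{ picked}}z_i-\mathbf E\sum_{i\in q\text{ picked}}z_i\Big).$$

Both ways of treating a picked couple leave each partner with mean zero. So, given the choices of couples, the first sum has $2s$ independent bounded centered terms. The bracket comes from two samples of size $s$ without replacement.

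By Hoeffding's inequality, $D$ is $(O(\sqrt{s\log(2T/\delta)}),\delta/T)$-accurate. Apply Lemma 1 and rescale $\delta$. □

Here the secret decided how the flips of two partners were correlated, and it had no effect on the mean of any entry. We next find suitable correlations for a secret with no structure at all.

### 3.2 Every Secret – Polylogarithmically Many Queries Account for the Leakage

**Theorem 3.** *For all $\varepsilon,\delta\in(0,1)$ there is $C$ such that, for every $n$, every $T\ge2$ and every secret $\pi$,*

$$\mathrm{Leak}(\pi;T,\varepsilon\sqrt n)\le\Lambda_r(\pi^\circ)+\delta,\qquad r=\lceil(2\log T)^C\rceil.$$

We rely on the following lemma, proved in Section 4. It says that all distributions which look uniform to probes can be given CDs with one and the same law.

**Lemma 4 (Disguising Lemma).** *For all $\varepsilon,\delta\in(0,1)$ and $L\ge1$ there is $C$ with the following property. For every $n$ and $\eta\in(0,\frac12]$ there is a distribution $\omega$ on $[0,1]^n$ such that every distribution $\nu=(1+f)\mu$ with $\|f\|_2\le L$ admits a joint law of $x\sim\nu$, $W\sim\omega$ and an event $\mathcal F$ satisfying:*

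1. *$\Pr[\mathcal F]\le\frac12\Lambda_r(f)+\delta$, where $r=\lceil\eta^{-C}\rceil$.*
2. *For every $\lambda>0$ and every query $q$ chosen from $W$ and independent coins,*
$$\Pr\Big[\neg\mathcal F,\ \Big|\sum_{i\in q}(W_i-d_i)\Big|>(\varepsilon+\lambda\eta)\sqrt n\Big]\le2e^{-\lambda^2}.$$

**Corollary 5.** *For all $\varepsilon,\delta\in(0,1)$ there is $C$ such that, for every $\eta\in(0,\frac12]$, every secret has a CD with $\mathrm{Adv}(D)\le\Lambda_r(\pi^\circ)+\delta$, where $r=\lceil\eta^{-C}\rceil$. This CD is $((\varepsilon+\lambda\eta)\sqrt n,\,2e^{-\lambda^2})$-accurate for all $\lambda>0$.*

*Proof.* For $s=\pm1$ let $P_s=\Pr[\pi=s]$. If some $P_s<\delta$, then $\mathbf E|\pi^\circ|\le4\delta$, and we publish $d$ itself.

Otherwise, the law of $x$ given $\pi=s$ is $(1+f_s)\mu$, where $f_s=s\pi^\circ/(2P_s)$ and $\|f_s\|_2\le\delta^{-1/2}$. Apply Lemma 4 to both conditional laws. Given $x$, sample $W$ and the indicator of $\mathcal F$ from their conditional law in the coupling for $s=\pi(x)$. Publish $D=d$ if $\mathcal F$ occurs, and $D=W$ otherwise.

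Accuracy follows from item 2, since the error on $\mathcal F$ is zero. The vector $W$ has law $\omega$ for both values of $s$, so it is independent of $\pi$. For any adversary $\gamma$,

$$\mathbf E[\pi^\circ\gamma(D)]=\mathbf E\big[\pi^\circ(\gamma(D)-\gamma(W))\big]\le2\sum_s|s-\mathbf E\pi|\,\Big(\tfrac14\Lambda_r(\pi^\circ)+P_s\delta\Big)\le\Lambda_r(\pi^\circ)+2\delta.$$

We used $\sum_s|s-\mathbf E\pi|=2$ and $\mathbf E|\pi^\circ|\le1$. Rescale $\delta$. □

*Proof of Theorem 3.* Put $\lambda=\sqrt{\ln(2T/\delta)}$. Apply Corollary 5 with $\varepsilon/2$ in place of $\varepsilon$ and with $\eta=\varepsilon/(2\lambda)$. The resulting CD is $(\varepsilon\sqrt n,\delta/T)$-accurate.

Lemma 1 bounds the leakage by $\Lambda_r(\pi^\circ)+5\delta$ with $r=\lceil\eta^{-C}\rceil$. This $r$ is at most $(2\log T)^{C'}$ for some $C'=C'(\varepsilon,\delta)$. Rescale $\delta$. □

### 3.3 Tightness of the Feasibility Results

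The lower bound (3) uses a constant number of queries, whereas Theorem 3 uses a power of $\log T$. We show that the theorem needs such a power.

Split $[n]$ into $m$ blocks of equal size $\ell\ge2$, and let $S_j$ be the sum of $x$ over block $j$. Put

$$A=\frac1{\sqrt n}\sum_{j=1}^m\big(|S_j|-\mathbf E|S_j|\big).$$

Let $\pi=1$ if $A\ge0$, and $\pi=-1$ otherwise. The case $\ell=2$ is the secret of Section 3.1.

**Theorem 6.** *Let $T=2^m$. As $m\to\infty$, uniformly in $\ell$,*

$$\mathrm{Leak}(\pi;T,\varepsilon\sqrt n)\ge1-O(\varepsilon)-o(1),\qquad\text{while}\qquad\Lambda_r(\pi^\circ)=o(1)\ \text{ for }r\le(\log T)^{1/11}.$$

*Proof.* The variance of $|S_j|/\sqrt\ell$ is bounded below by an absolute constant, since it is positive for every $\ell\ge2$ and has a positive limit. The fourth moment of $|S_j|/\sqrt\ell$ is at most 3. By Berry–Esseen, $\Pr[|A|\le t]=O(t+m^{-1/2})$ and $\mathbf E\pi=o(1)$.

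The adversary queries all $2^m$ unions of blocks. The largest value of $\sum_{i\in q}x_i$ over these unions, minus the smallest, is $\sum_j|S_j|$. The adversary therefore learns $A$ to within $4\varepsilon$, which proves the first claim.

Now fix an $r$-probe, and let $\sigma=m^{-1/10}$. Feed the probe the exact answers plus the noise $\sigma\sqrt n\,\xi$. This input is admissible except with probability $2re^{-1/(2r^2\sigma^2)}=o(1)$.

Put $U_j=(a_{q_j}-|q_j|/2)/\sqrt n$, and let $G(U)$ be the probe's output averaged over $\xi$. Let $\chi$ be a smooth odd function that is bounded by 1, equals the sign outside $[-\sigma,\sigma]$, and has $k$th derivative $O(\sigma^{-k})$ for $k\le3$. The probe's guaranteed advantage is at most $\mathbf E[\chi(A)G(U)]+o(1)$.

The vector $(A,U)$ is a sum of $m$ independent centered vectors, one per block. The norm of each has third moment $O((r/m)^{3/2})$. Since $G$ is a Gaussian smoothing of a bounded function, $\chi(A)G(U)$ has third directional derivatives $O(\sigma^{-3})$.

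Replace the summands one at a time by Gaussians with the same covariance. By Taylor's theorem the expectation changes in total by $O(\sigma^{-3}r^{3/2}m^{-1/2})=o(1)$.

Finally, $A$ is even in $x$ and $U$ is odd, so they are uncorrelated. Their Gaussian replacements are thus independent. As $\chi$ is odd, the Gaussian expectation is zero. □

### 3.4 A Closer Look – An Exact Answer in Mean Square

The logarithms in Theorem 3 come from requiring all $T$ errors to be small at once. They disappear when perturbation is measured on average.

Say that an algorithm has *mean-square perturbation* $\mathcal E$ if, for every adversary and every $j$, the squared error of the $j$th answer has expectation at most $\mathcal E^2$. The expectation is over $d$ and all coins. Define $\mathrm{Leak}_2(\pi;\mathcal E)$ as in Definition 1, for these algorithms and with no bound on the number of queries.

**Theorem 7.** *For every sequence of secrets $\pi_n:\{\pm1\}^n\to\{\pm1\}$,*

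$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mathrm{Leak}_2(\pi_n;\varepsilon\sqrt n)=\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \Lambda_r(\pi_n^\circ).$$

*In particular, advantage $o(1)$ is achievable with mean-square perturbation $o(\sqrt n)$ if and only if $\Lambda_r(\pi_n^\circ)\to0$ for every fixed $r$. When it is achievable, a CD achieves it.*

*Proof.* Both limits exist by monotonicity.

Run an $r$-probe against an algorithm with mean-square perturbation $\varepsilon\sqrt n$. By Chebyshev's inequality the answers are admissible except with probability $r^3\varepsilon^2$. Thus $\mathrm{Leak}_2\ge\Lambda_r(\pi_n^\circ)-4r^3\varepsilon^2$, which gives "$\ge$".

Conversely, apply Corollary 5 with $\eta=\varepsilon\le\frac12$, and answer every query from the CD. Integrating the tail bound gives mean-square perturbation at most $3\varepsilon\sqrt n$. The advantage is at most $\Lambda_r(\pi_n^\circ)+\delta$, with $r$ independent of $n$. This gives "$\le$".

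For the last two assertions, let $\varepsilon$ and $\delta$ tend to zero sufficiently slowly with $n$. □

## 4 Disguising a Distribution

This section proves Lemma 4. Let $\mathcal M$ be the set of measurable maps from $\mathbb R^n$ to symmetric $n\times n$ matrices with zero diagonal and operator norm at most 1. Its elements describe the correlations available to the database.

The next lemma, proved in Appendix A, says that a test which these correlations cannot move very far is essentially a probe.

**Lemma 8 (Probing Lemma).** *For every $\alpha\in(0,1)$ there is $C$ such that the following holds for all $n$ and $\tau\in(0,\frac14]$. Put $t_0=1-2\tau$. Let $u:\mathbb R^n\to[-1,1]$ be smooth with bounded derivatives, and suppose that*

$$\sup_z\|\nabla^2u(z)\|_F\le\frac1{\alpha\tau},\qquad\sup_{M\in\mathcal M}\mathbf E\langle M(B_{t_0}),\nabla^2u(B_{t_0})\rangle\le\frac1{\alpha\tau}.$$

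*Let $h(x)=\mathbf E[u(B_{t_0})\mid\mathrm{sign}(B_1)=x]$. Then there is a set $J_0$ of at most $\alpha n$ coordinates such that $N_\rho\mathbf E_Jh$ is $(\lceil\tau^{-C}\rceil,\alpha)$-computable for all $J\supseteq J_0$ and $0\le\rho\le1-\alpha$.*

*Proof of Lemma 4.* It suffices to prove item 1 with $5\delta$ in place of $\delta$. Set

$$\theta=(\varepsilon\delta/L)^2,\quad\rho=1-\theta,\quad K=L^2/\theta^2,\quad\tau=\Big(\frac{\delta^2\eta^2}{2K}\Big)^2,\quad t_0=1-2\tau,\quad t_1=1-\tau.$$

Let $\omega$ be the law of $(\mathbf 1+\varphi_{t_1}(B_{t_1}))/2$. It does not depend on $\nu$.

**[Smoothing Phase]** We first make the density smooth by changing few entries.

Since $k\rho^{2k}\le1/\theta$ for all $k$, the influences of $N_\rho f$ sum to at most $L^2/\theta$. So the set $J$ of coordinates whose influence exceeds $K/n$ has size at most $\theta n$. Put $f_1=\mathbf E_JN_\rho f$. Then $\nu_1=(1+f_1)\mu$ is a probability distribution, and

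$$\mathrm{Inf}_i(f_1)\le K/n\quad\text{for all }i.\tag{5}$$

A 1-Lipschitz function $\psi$ has all influences at most $\frac14$. By (1),

$$\mathbf E[\psi(f-f_1)]=\mathbf E[f(\psi-\mathbf E_JN_\rho\psi)]\le L\sqrt{\theta n}=\varepsilon\delta\sqrt n.$$

By (T1) and Markov's inequality, we can couple $x\sim\nu$ with $x'\sim\nu_1$ so that

$$\Pr[\mathbf{dist}(x,x')>\varepsilon\sqrt n]\le\delta.\tag{6}$$

**[Steering Phase]** Extend $f_1$ multilinearly and put $F(z)=(1-\delta)f_1(\varphi_{t_0}(z))$. Equivalently,

$$F(z)=(1-\delta)\,\mathbf E[f_1(\mathrm{sign}(B_1))\mid B_{t_0}=z].$$

Thus $F\ge\delta-1$ and $\mathbf E|F(B_{t_0})|\le\|f_1\|_1\le2$.

For a bounded measurable $G$, scalar or matrix valued, and $t\in[t_1,1]$, write

$$G_t(z)=\mathbf E[G(B_{t_0})\mid B_t=z]=\mathbf E\,G\Big(\tfrac{t_0}tz+\sqrt{t_0(t-t_0)/t}\ \xi\Big).$$

Since $t-t_0\ge\tau$, this function is smooth, with bounded $z$-derivatives of all orders. Also $p_tG_t=(p_{t_0}G)*p_{t-t_0}$ solves the heat equation $\partial_t=\frac12\Delta$.

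Fix $M\in\mathcal M$, to be chosen in the last phase. For $t\in[t_1,1]$ define

$$\varrho_t=p_t\Big(1+\frac{t-t_1}\tau F_t\Big),\qquad\Sigma_t=I+\frac{\delta\,p_t}{2\varrho_t}M_t,\qquad e_t=p_tF_t-\frac{\delta\tau}4\,\nabla^2\!:\!(p_tM_t).$$

Each $\varrho_t$ is a probability density with $\varrho_t\ge\delta p_t$. Hence $\frac12I\preceq\Sigma_t\preceq\frac32I$, the diagonal of $\Sigma_t$ is identically 1, and (T4) applies. Differentiating gives

$$\partial_t\varrho_t=\tfrac12\Delta\varrho_t+\frac{p_tF_t}\tau=\tfrac12\nabla^2\!:\!(\Sigma_t\varrho_t)+\frac{e_t}\tau.\tag{7}$$

Moreover $e_t=e_{t_1}*p_{t-t_1}$. Writing $\Gamma=\int|e_{t_1}|$, we get $\int|e_t|\le\Gamma$.

Let $Z$ be the driftless diffusion on $[t_1,1]$ with covariance $\Sigma_t$, started from the density $p_{t_1}=\varrho_{t_1}$. Put

$$W=\tfrac12\big(\mathbf 1+\varphi_{t_1}(Z_{t_1})\big),\qquad x''=\mathrm{sign}(Z_1).$$

Then $W\sim\omega$.

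We next compare the law of $x''$ with $\nu_1$. Take $v$ as in (T4), with $|v|\le1$. By (7) and integration by parts, $\frac d{dt}\int v_t\varrho_t=\frac1\tau\int v_te_t$. Integrating over $[t_1,1]$ gives $|\int v\varrho_1-\mathbf Ev(Z_1)|\le\Gamma$. So the law of $Z_1$ is within total variation distance $\Gamma/2$ of $\varrho_1$.

Let $\kappa=\mathbf E\,\varphi_{t_0}(B^1_{t_0})^2$, which is at least $1-2\sqrt\tau$ by (4). By symmetry, $\mathbf E[\varphi_{t_0}(B^i_{t_0})\mid\mathrm{sign}(B^i_1)=x_i]=\kappa x_i$. Hence the sign of a sample from $\varrho_1$ has density $1+(1-\delta)N_\kappa f_1$ with respect to $\mu$. By (1) and (5),

$$\|(1-\delta)N_\kappa f_1-f_1\|_1\le2\delta+(2\sqrt\tau K)^{1/2}\le3\delta.$$

We can therefore couple $x'$ with $x''$ so that

$$\Pr[x'\ne x'']\le\Gamma/2+2\delta.\tag{8}$$

Glue the laws of $(x,x')$, $(x',x'')$ and $(x'',Z)$ into one joint law.

**[Accuracy Phase]** Since $\Sigma_t$ has unit diagonal, each coordinate of $Z$ is a Brownian motion. By Itô's formula, $Y_t=\varphi_t(Z_t)$ is a bounded continuous martingale, with $dY^i_t=\varphi_t'(Z^i_t)\,dZ^i_t$ and $Y_1=x''$.

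Let $V$ be the sum of the quadratic variations of the $Y^i$ over $[t_1,1]$. By (4), $\mathbf EV\le2n\sqrt\tau\le\delta\eta^2n$, so $\Pr[V>\eta^2n]\le\delta$. Define

$$\mathcal F=\{\mathbf{dist}(x,x')>\varepsilon\sqrt n\}\cup\{x'\ne x''\}\cup\{V>\eta^2n\}.$$

By (6) and (8),

$$\Pr[\mathcal F]\le\Gamma/2+4\delta.\tag{9}$$

A query chosen from $W$ and independent coins is determined at time $t_1$. So $\sum_{i\in q}(Y^i_t-Y^i_{t_1})$ is a martingale. Its quadratic variation is at most $\frac32V$, because $\Sigma_t\preceq\frac32I$. By (T3),

$$\Pr\Big[\Big|\sum_{i\in q}(x''_i-Y^i_{t_1})\Big|>2\lambda\eta\sqrt n,\ V\le\eta^2n\Big]\le2e^{-4\lambda^2/3}.$$

Outside $\mathcal F$, the error of $W$ on $q$ is at most $\varepsilon\sqrt n+\frac12|\sum_{i\in q}(x''_i-Y^i_{t_1})|$. This proves item 2, for every choice of $M$.

**[Duality Phase]** It remains to choose $M$ so that $\Gamma\le\Lambda_r(f)+2\delta$.

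For measurable $\psi:\mathbb R^n\to[-1,1]$, put $u(z)=\mathbf E\,\psi(z+\sqrt\tau\xi)$. Then

$$\Phi(M,\psi):=\int\psi\,e_{t_1}=\mathbf E\big[(Fu)(B_{t_0})\big]-\frac{\delta\tau}4\,\mathbf E\langle M,\nabla^2u\rangle(B_{t_0}).$$

Both arguments range over convex weak*-compact subsets of $L^\infty$, and $\Phi$ is affine and weak*-continuous in each. By (T2) there is a saddle point $(M,\psi)$, with $M$ minimizing and $\psi$ maximizing. We use this $M$.

Since $\max_{\psi'}\Phi(M,\psi')=\Gamma$, we have $\Phi(M',\psi)\ge\Gamma\ge0$ for every $M'\in\mathcal M$. Taking first $M'=0$ and then a general $M'$ gives

$$\Gamma\le\mathbf E[(Fu)(B_{t_0})]\le2,\qquad\mathbf E\langle M',\nabla^2u\rangle(B_{t_0})\le\frac8{\delta\tau}.$$

Also $\nabla^2u(z)=\tau^{-1}\mathbf E[\psi(z+\sqrt\tau\xi)(\xi\xi^\top-I)]$. For symmetric $A$ with $\|A\|_F=1$, the variance of $\xi^\top A\xi$ is 2. Hence $\|\nabla^2u(z)\|_F\le\sqrt2/\tau$.

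So Lemma 8 applies with $\alpha=\delta^2/(8K)$, and $\alpha\le\theta$. Let $h$ and $J_0$ be as in that lemma. Since $\mathbf E[(Fu)(B_{t_0})]=(1-\delta)\mathbf E[f_1h]$, we have $\mathbf E[f_1h]\ge\Gamma$.

The function $h^*=N_\rho\mathbf E_{J\cup J_0}h$ is $(r,\alpha)$-computable with $r=\lceil\tau^{-C}\rceil$. This $r$ is at most $\eta^{-C'}$ for some $C'=C'(\varepsilon,\delta,L)$. By (1) and (5),

$$\mathbf E[fh^*]=\mathbf E[h\cdot\mathbf E_{J_0}f_1]\ge\Gamma-\sqrt{\alpha K}\ge\Gamma-\delta.$$

Now (2) gives $\Lambda_r(f)\ge\Gamma-\delta-\alpha L\ge\Gamma-2\delta$. Substituting into (9) proves item 1. □

## A The Probing Lemma

We prove Lemma 8. In this appendix, constants in $O(\cdot)$ depend only on $\alpha$.

Write $Z=B_{t_0}$ and $y=\varphi_{t_0}(Z)$. The $y_i$ are independent, symmetric and bounded by 1, and

$$\hat h(S)=\mathbf E\Big[u(Z)\prod_{i\in S}y_i\Big].$$

Let $H_k$ be the symmetric tensor of order $k$ with entry $\hat h(\{i_1,\dots,i_k\})/k!$ at each tuple of distinct indices, and 0 elsewhere. The degree-$k$ part of $h$ is $\langle H_k,x^{\otimes k}\rangle$. In the Euclidean norm, $\|H_k\|\le1$.

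A *flattening* of a tensor is the matrix obtained by splitting its index positions into two nonempty groups. Let $\sigma(S)$ be the largest operator norm of a flattening of $S$.

A *piece* is a tensor $\lambda\,S\otimes U$, up to a permutation of positions, where $S$ has order at least 2 and $\|S\|,\|U\|\le1$. The factor $U$ may be a scalar. The *cost* of the piece is $|\lambda|\sigma(S)^{1/4}$. Applying an orthogonal projection in each position maps a piece to a piece of no greater cost.

The first claim says that cheap pieces hardly correlate with $H_k$.

**Claim 9.** *If $G$ is a piece of order $k$, then $|\langle H_k,G\rangle|\le C_k\,\mathrm{cost}(G)/(\alpha\tau)$, where $C_k$ depends only on $k$.*

*Proof.* By scaling and the symmetry of $H_k$, assume $G=S\otimes U$ with $S$ in the first $j$ positions. Write $\sigma=\sigma(S)$, which we may assume is positive.

Color $[n]$ uniformly at random with $k$ colors. Let $S'\otimes U'$ be the restriction of $G$ to tuples whose $l$th index has color $l$ for every $l$. Since $H_k$ is supported on tuples of distinct indices, $\langle H_k,G\rangle=k^k\,\mathbf E\langle H_k,S'\otimes U'\rangle$. It therefore suffices to treat a fixed coloring.

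Contract all positions but the first two with $y$, obtaining the matrix

$$X=S'[\cdot,\cdot,y,\dots,y]\cdot U'[y,\dots,y].$$

Then

$$k!\,\langle H_k,S'\otimes U'\rangle=\mathbf E\Big[u(Z)\sum_{i,i'}y_iy_{i'}X_{ii'}\Big].\tag{10}$$

Different positions read disjoint, hence independent, parts of $y$. In particular $\mathbf E\,U'[y,\dots,y]^2\le1$ and $\mathbf E\|X\|_F^2\le1$.

To bound $\|X\|_{op}$ we use the fourth-moment case of the noncommutative Khintchine inequality (see [3]). For matrices $A_i$,

$$\mathbf E\Big\|\sum_iy_iA_i\Big\|_4^4\le\Big\|\sum_iA_iA_i^\top\Big\|_F^2+2\Big\|\sum_iA_i^\top A_i\Big\|_F^2.$$

Indeed, only paired indices survive in the expansion of the trace, and $\mathrm{tr}\big((A_iA_{i'}^\top)^2\big)\le\|A_iA_{i'}^\top\|_F^2$.

The two squared norms on the right are the values of $\|\cdot\|_4^4$ on the flattenings that attach the index $i$ to the columns and to the rows. Every flattening of $S'$ has $\|\cdot\|_4^4\le\sigma^2$. Applying the inequality once per contracted position gives

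$$\mathbf E\|S'[\cdot,\cdot,y,\dots,y]\|_4^4\le3^{j-2}\sigma^2.$$

Hence $\mathbf E\|X\|_{op}^2\le3^{k/2}\sigma$.

Next we integrate by parts. Let $p$ be the density of $Z_i$, and put $w(z)=p(z)^{-1}\int_z^\infty\varphi_{t_0}p$. This function is even. For $z\ge0$ it lies between 0 and the Gaussian Mills ratio, so $0\le w\le\sqrt2$ everywhere. For smooth bounded $\psi$ with bounded gradient,

$$\mathbf E[y_i\psi(Z)]=\mathbf E[w(Z_i)\,\partial_i\psi(Z)].$$

The entry $X_{ii'}$ vanishes unless $i$ and $i'$ have colors 1 and 2, and it does not depend on coordinates of those colors. Applying the identity in $i$ and in $i'$ turns (10) into $\mathbf E\langle\nabla^2u(Z),\tilde X\rangle$. Here $\tilde X$ is the symmetric part of the matrix with entries $w(Z_i)X_{ii'}w(Z_{i'})$. It has zero diagonal, and its Frobenius and operator norms are at most twice those of $X$.

Put $s=\sigma^{1/4}$. The event $\|\tilde X\|_{op}\le s$ contributes at most $s/(\alpha\tau)$ in absolute value, by the second hypothesis of Lemma 8. By the first hypothesis and Cauchy–Schwarz, its complement contributes at most

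$$\frac{\mathbf E\big[\|\tilde X\|_F\|\tilde X\|_{op}\big]}{\alpha\tau s}\le\frac{4\cdot3^{k/4}\,s}{\alpha\tau}.\qquad□$$

The second claim says that, apart from cheap pieces, every tensor has low rank.

**Claim 10.** *For every $k$ there is $c_k$ such that the following holds for all $\kappa\in(0,\frac12]$. Every tensor of order $k$ and norm at most 1 is a sum of at most $\kappa^{-c_k}$ rank-one tensors of norm at most 1, together with finitely many pieces of total cost at most $\kappa$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial.

As long as some flattening of the remaining tensor has a singular value above $(\kappa/2)^4$, subtract its top singular term $\lambda A\otimes A'$. Here $\|A\|=\|A'\|=1$ and $\lambda\le1$. Each step lowers the squared norm by $\lambda^2$, so there are at most $N=(2/\kappa)^8$ steps. What remains is a piece of cost at most $\kappa/2$.

Let $c=\max_{j<k}c_j$, $\kappa_1=\kappa/(4N)$ and $\kappa_2=\kappa_1^{1+c}$. For each subtracted term, use the induction hypothesis to write $A=A_1+A_2$ with parameter $\kappa_1$, and $A'=A'_1+A'_2$ with parameter $\kappa_2$. The subscript 1 marks the sum of rank-one tensors, and the subscript 2 marks the sum of pieces. Then

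$$A\otimes A'=A_1\otimes A'_1+A_2\otimes A'+A_1\otimes A'_2.$$

The first term is a sum of at most $(\kappa_1\kappa_2)^{-c}$ rank-one tensors. The other two are sums of pieces of total cost at most $\kappa_1+\kappa_1^{-c}\kappa_2=2\kappa_1$.

Over all steps, the number of rank-one tensors is polynomial in $1/\kappa$. The total cost is at most $\kappa/2+2N\kappa_1=\kappa$. □

*Proof of Lemma 8.* Choose $k_0=O(1)$ with $(1-\alpha)^{k_0}\le\alpha/4$. Apply Claim 10 to $H_1,\dots,H_{k_0}$. Let $P$ be the orthogonal projection onto the span of all factors of all the rank-one tensors obtained, and let $R$ be its rank. Enlarging the span if necessary, assume $R\ge1$.

If $G_k$ is the sum of the pieces for $H_k$, then $H_k-P^{\otimes k}H_k=G_k-P^{\otimes k}G_k$. By Claim 9,

$$\|H_k-P^{\otimes k}H_k\|^2=\langle H_k,\,G_k-P^{\otimes k}G_k\rangle\le\frac{2C_k\kappa}{\alpha\tau}.$$

Take $\kappa$ to be a small enough constant times $\tau$ that

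$$\sum_{k=1}^{k_0}k!\,\|H_k-P^{\otimes k}H_k\|^2\le(\alpha/4)^2.$$

Then $R=\tau^{-O(1)}$. Define

$$h'(x)=\hat h(\emptyset)+\sum_{k=1}^{k_0}\ \sum_{i_1,\dots,i_k\text{ distinct}}(P^{\otimes k}H_k)_{i_1\dots i_k}\,x_{i_1}\cdots x_{i_k}.$$

In $L^2$, this function is within $\alpha/4$ of the part of $h$ of degree at most $k_0$. For $\rho\le1-\alpha$, the operator $N_\rho$ shrinks the rest of $h$ to norm at most $\alpha/4$. So for every $J$,

$$\|N_\rho\mathbf E_Jh-N_\rho\mathbf E_Jh'\|_2\le\alpha/2.\tag{11}$$

**Reducing to linear forms.** Let $J_0=\{i:P_{ii}>R/(\alpha n)\}$. Since $\mathrm{tr}\,P=R$, we have $|J_0|\le\alpha n$. Fix $J\supseteq J_0$ and put $b=\sqrt{R/\alpha}$. Call a vector $v$ *flat* if $\|v\|_2\le1$ and $\|v\|_\infty\le b/\sqrt n$.

Take an orthonormal basis of the range of $P$, and set its coordinates in $J$ to zero. This gives flat vectors $v^1,\dots,v^R$. Expanding $P^{\otimes k}H_k$ in that basis shows that $N_\rho\mathbf E_Jh'$ is a linear combination of at most $(R+1)^{k_0}$ sums of the form

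$$\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{j=1}^kv^{l_j}_{i_j}x_{i_j}.$$

The coefficients have absolute value at most 1.

Remove the distinctness condition by inclusion–exclusion over the partitions of $[k]$. Each such sum becomes a combination of $O(1)$ products, with coefficients $O(1)$. A block $I$ of the partition contributes the factor

$$\sum_i\Big(\prod_{j\in I}v^{l_j}_i\Big)x_i^{|I|}.$$

If $|I|$ is even, this is a constant of absolute value at most 1. If $|I|$ is odd, it equals $\langle v,x\rangle$ for a flat vector $v$.

Thus $N_\rho\mathbf E_Jh'$ is exactly a polynomial $Q$, of degree at most $k_0$, in $N\ge1$ flat linear forms. Both $N$ and the sum of the absolute coefficients of $Q$ are $\tau^{-O(1)}$.

**The probe.** Let $\zeta\in(0,1)$. Round the entries of each of the $N$ flat vectors $v$ to the nearest multiple of $\zeta/\sqrt n$. The result $\tilde v$ satisfies $\|v-\tilde v\|_2\le\zeta$.

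Query the $O(b/\zeta)$ level sets of each $\tilde v$, and pad with empty queries to a total of $r$. Any admissible answers determine every $\langle\tilde v,x\rangle$ to within $O(b^2/(\zeta r))$. For a suitable $r=O(Nb^2/\zeta^2)$, all the queries fit and this error is at most $\zeta$. The probe evaluates $Q$ on these estimates and truncates the result to $[-1,1]$.

Let $t=8\sqrt N/\alpha$. By Chebyshev's inequality, outside a set of $x$ of measure $\alpha^2/32$, all $N$ forms satisfy

$$|\langle v,x\rangle|\le t,\qquad|\langle v-\tilde v,x\rangle|\le t\zeta.$$

For such $x$, every estimate is within $2t\zeta$ of the true form. On $[-3t,3t]^N$ the polynomial $Q$ has Lipschitz constant $\tau^{-O(1)}$ in the maximum norm. So some $\zeta=\tau^{O(1)}$ makes the resulting change in $Q$ at most $\alpha/4$.

The worst-case difference between the probe's output and the truncation of $N_\rho\mathbf E_Jh'$ therefore has mean square at most $\alpha^2/16+4\alpha^2/32\le\alpha^2/4$.

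Since $|N_\rho\mathbf E_Jh|\le1$, truncation does not increase the distance in (11). By the triangle inequality, $N_\rho\mathbf E_Jh$ is $(r,\alpha)$-computable with $r=\tau^{-O(1)}$. □
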